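\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{claim}[corollary]{Claim}
\newtheorem{remark}[corollary]{Remark}
\newtheorem{example}[corollary]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ccone}{ccone}

\title{A Short Proof of the Hamiltonian Sufficient Condition for Strong
Invariance of Feedback Realizable Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malisoff proved that the zero sublevel set of a lower semicontinuous
function is strongly invariant for a weakly zeroing, feedback realizable
differential inclusion, provided a proximal Hamiltonian inequality holds
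on a neighborhood of the set. We give a short proof of this theorem in
its full generality. The proof combines the classical proximal aiming
method with one quadratic estimate and one passage to the limit. It quotes
only the Arzel\`a--Ascoli theorem and Carath\'eodory's existence theorem
for differential equations. It also covers the companion theorem of
Krastanov, Malisoff, and Wolenski, and allows the function to take the
value $+\infty$.
\end{abstract}

\section{Introduction}
\label{intro}

Let $F:\R^n\rightrightarrows\R^n$ be a multifunction and
$S\subseteq\R^n$ a closed set. The pair $(F,S)$ is called \emph{strongly
invariant} if no trajectory of $\dot x\in F(x)$ that starts in $S$ ever
leaves $S$. For locally Lipschitz $F$ with nonempty compact convex values
and linear growth, this happens exactly when $\langle\zeta,v\rangle\le0$
for every $x\in S$, every $v\in F(x)$, and every proximal normal $\zeta$
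to $S$ at $x$ (see \cite[Chapter 4]{CLSW98}). Continuity of $F$ is not
enough. For instance, $F(x)=\{2\sqrt{|x|}\}$ and $S=\{0\}\subseteq\R$
satisfy the inequality, yet the trajectory $y(t)=t^2$ leaves $S$.

Krastanov, Malisoff, and Wolenski \cite{KMW06} replaced the Lipschitz
assumption by \emph{feedback realizability}. This asks that each
trajectory be the only solution of some initial value problem
$\dot x=f(t,x)$, $x(0)=\bar x$, where $f(t,x)$ lies in the cone generated
by $F(x)$ for $x$ near $\bar x$. Malisoff \cite{M04} then allowed the
components of a velocity to be rescaled separately, at the price of a
\emph{weak zeroing} requirement on $F$. His hypothesis passes to products
of systems, and this makes it useful for the study of monotone control
systems. Under either hypothesis, a Hamiltonian inequality for a lower
semicontinuous function $\Psi$ on a neighborhood of $\{\Psi\le0\}$ implies
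that this set is strongly invariant. The proofs in \cite{KMW06,M04} use
mollification, the Clarke--Ledyaev mean value inequality, and two
successive limits. An alternative sketched in \cite{M04} uses the
measurable viability theorem.

This note gives a proof that needs none of these tools. We build an arc
$y_k$ and a step function $z_k$ with $\dot y_k=f(t,z_k)$, and we follow the
quantity
\[
\Psi(z_k)+k|y_k-z_k|^2 .
\]
At each of $k^2$ equally spaced times we reset $z_k$ so as to minimize this
quantity. Between resets, the Hamiltonian inequality limits its growth to
$O(k^{-3})$, so the total growth is $O(1/k)$. This forces $y_k$ and $z_k$
to converge to the given trajectory, and it bounds $\Psi$ along that
trajectory. The construction is a form of the extremal, or proximal, aiming
method \cite{KS88,CLSS97,CLSW98}.

Section \ref{hyp} recalls the realizability hypotheses. Section
\ref{results} states the theorem and compares our argument with earlier
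ones, and Section \ref{proofs} contains the proof. The definitions from
nonsmooth analysis and the two classical theorems we quote are collected in
Appendix \ref{back}.

\section{Realizability Hypotheses and an Example}
\label{hyp}

We write $|\cdot|$ for the Euclidean norm and $e_1,\ldots,e_n$ for the
standard basis of $\R^n$. (The supremum norm is used in \cite{M04}, but the
hypotheses below do not depend on the norm.) A \emph{trajectory} of $F$ is
an absolutely continuous $y:[0,T]\to\R^n$, with $T>0$, such that
$\dot y(t)\in F(y(t))$ for almost all (a.a.) $t$. Solutions of differential
equations are understood in the same sense.

Let $\cC[0,T]$ be the class of maps $f:[0,T]\times\R^n\to\R^n$ with the
following properties:
\begin{itemize}
\item[$(C_1)$] $f(\cdot,x)$ is measurable for every $x$.
\item[$(C_2)$] On each compact subset of $\R^n$, the maps $f(t,\cdot)$,
$t\in[0,T]$, have a common modulus of continuity.
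\item[$(C_3)$] There are constants $c_1,c_2$ with
$|f(t,x)|\le c_1+c_2|x|$ for all $t$ and $x$.
\end{itemize}
The \emph{cone} and the \emph{component cone} of $P\subseteq\R^n$ are
\begin{align*}
\cone P&=\{\lambda p: p\in P,\ \lambda\ge0\},\\
\ccone P&=\{(\lambda_1p_1,\ldots,\lambda_np_n): p\in P,\
\lambda_1,\ldots,\lambda_n\ge0\}.
\end{align*}
The multifunction $F$ is \emph{weakly zeroing} if $p_ie_i\in F(x)$ whenever
$x\in\R^n$, $p\in F(x)$, and $1\le i\le n$. The hypothesis of \cite{M04}
reads as follows.

\begin{itemize}
\item[$(U')$] $F$ is weakly zeroing, and for every trajectory
$y:[0,T]\to\R^n$ of $F$ there are $f\in\cC[0,T]$ and $\gamma>0$ such that
\begin{itemize}
\item[(a)] $y$ is the only solution on $[0,T]$ of $\dot x=f(t,x)$,
$x(0)=y(0)$;
\item[(b)] if $|x-y(0)|\le\gamma$, then $f(t,x)\in\ccone F(x)$ for a.a.\
$t\in[0,\min\{\gamma,T\}]$.
\end{itemize}
\end{itemize}
We allow the exceptional null set in (b) to depend on $x$. We denote by
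$(U)$ the condition obtained from $(U')$ by omitting weak zeroing and
writing $\cone$ in place of $\ccone$. The hypothesis of \cite{KMW06}
implies $(U)$.

\begin{example}
\label{ex}
Let $d_1,\ldots,d_n:\R^n\to(0,\infty)$ be arbitrary bounded functions, and
put $F(x)=\{0,d_1(x)\}\times\cdots\times\{0,d_n(x)\}$. Then $F$ is weakly
zeroing and $\ccone F(x)=[0,\infty)^n$ for all $x$. Given a trajectory $y$,
set $f(t,x)=\dot y(t)$ when this derivative exists and lies in $F(y(t))$,
and set $f(t,x)=0$ otherwise. This choice satisfies (a) and (b). Thus
$(U')$ holds, although $F$ may be discontinuous at every point.
\end{example}

\section{Statement and Discussion of the Theorem}
\label{results}

\subsection{The Hamiltonian Sufficient Condition}

Set $H_F(x,\zeta)=\sup\{\langle\zeta,v\rangle:v\in F(x)\}$, and let
$\partial_P\Psi$ denote the proximal subdifferential (see Appendix
\ref{back}).

\begin{theorem}
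\label{main}
Assume that $F:\R^n\rightrightarrows\R^n$ satisfies $(U')$ or $(U)$. Let
$\Psi:\R^n\to(-\infty,+\infty]$ be lower semicontinuous and put
$\cS=\{x:\Psi(x)\le0\}$. Suppose that, for some open set
$\cU\supseteq\cS$,
\begin{equation}
\label{ham}
H_F(x,\zeta)\le0\qquad\text{for all }x\in\cU\text{ and }
\zeta\in\partial_P\Psi(x).
\end{equation}
Then $(F,\cS)$ is strongly invariant.
\end{theorem}

For real valued $\Psi$, the case $(U')$ is \cite[Theorem 1]{M04}, and the
case $(U)$ gives the main theorem of \cite{KMW06}. As in those papers, one
obtains a criterion in terms of the proximal normal cone $N^P_S$.

\begin{corollary}
\label{cor}
Assume that $F$ satisfies $(U')$ or $(U)$, that $S\subseteq\R^n$ is closed,
and that $H_F(x,\zeta)\le0$ whenever $x$ is a boundary point of $S$ and
$\zeta\in N^P_S(x)$. Then $(F,S)$ is strongly invariant.
\end{corollary}

To see this, take $\cU=\R^n$ and let $\Psi$ be the indicator function of
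$S$, equal to $0$ on $S$ and $+\infty$ elsewhere. Its proximal
subdifferential is empty off $S$, is $\{0\}$ in the interior of $S$, and is
$N^P_S$ on the boundary.

\subsection{Relationship to Known Proofs}
\label{compare}

The proof in \cite{M04}, which adapts that of \cite{KMW06}, first mollifies
$f$ in time. It then builds Euler polygons whose velocities come from
convex hulls of nearby values of the mollified field. Each step requires
$n$ applications of the Clarke--Ledyaev mean value inequality \cite{CL94},
one for each coordinate. Finally, the mesh and the mollification parameter
are sent to zero in turn, each time by a compactness of trajectories lemma.

The closing remark of \cite{M04} outlines a second proof, suggested by
Frankowska, which applies the measurable viability theorem of \cite{FPR95}
to the epigraph of $\Psi$. That outline is brief because the viability
theorem supplies the trajectory. To apply it, one must also convert
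\eqref{ham} into a tangency condition for the epigraph, and so account for
horizontal normals, which do not correspond to proximal subgradients.

Two observations let us bypass both routes. First, under weak zeroing every
element of $\ccone F(x)$ is a nonnegative combination of elements of
$F(x)$. Hence \eqref{ham} passes directly to $f$, and no induction over
coordinates is needed. Second, it is enough to control $\Psi$ at auxiliary
points near the approximating arc. We choose these points by quadratic
minimization, so each comes with an explicit proximal subgradient, and no
mean value inequality is needed to produce one. We evaluate $f$ at the same
points and integrate it exactly in time. The first order term in our
estimate is then nonpositive without any error, so $f$ need not be
mollified.

The underlying method is not new. It descends from the extremal aiming of
Krasovskii and Subbotin \cite{KS88}. When $\Psi$ is an indicator function,
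our construction is a time dependent version of the proximal aiming proof
of weak invariance in \cite[Section 4.2]{CLSW98}, where velocities are also
taken at the nearest point of the set. Aiming by means of a quadratic
inf-convolution was used for differential games by Garnysheva and Subbotin
\cite{GS94} (see also \cite{CLS97}) and for stabilization by Clarke,
Ledyaev, Sontag, and Subbotin \cite{CLSS97}; a recent application is
\cite{A25}. Integration over short time intervals is a familiar way to
treat measurable data (see, e.g., \cite{CM00}). Barnard and Wolenski
\cite[Theorem 4.1]{BW12} use a related squared distance estimate to prove
strong invariance when every trajectory is an Euler arc. Our contribution
is to show that these ideas, together with the first observation above,
give a direct proof of all of Theorem \ref{main}.

\section{Proof of Theorem \ref{main}}
\label{proofs}

It suffices to show that every trajectory $y:[0,T]\to\R^n$ of $F$ with
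$y(0)\in\cS$ stays in $\cS$ on some interval $[0,\tau]$ with $\tau>0$.
Indeed, suppose that a trajectory $y$ starts in $\cS$ and that
$y(b)\notin\cS$. Since $\cS$ is closed, there is a last time $a<b$ with
$y(a)\in\cS$. Then $t\mapsto y(a+t)$, $0\le t\le b-a$, is a trajectory for
which no such $\tau$ exists.

Fix, then, a trajectory $y:[0,T]\to\R^n$ with $\bar x:=y(0)\in\cS$, and let
$f$ and $\gamma$ be given by $(U')$ or $(U)$. Choose $r\in(0,\gamma/3]$ so
that
\[
B:=\{x:|x-\bar x|\le3r\}\subseteq\cU .
\]
By $(C_3)$ and lower semicontinuity, there is $M>0$ such that $|f|\le M$ on
$[0,T]\times B$ and $\Psi\ge-M$ on $B$. Put $\tau=\min\{T,\gamma,r/M\}$.
For integers $k>M/(3r^2)$, define
\[
E_k(x,z)=\Psi(z)+k|x-z|^2 .
\]
For each $x$, the function $E_k(x,\cdot)$ is lower semicontinuous and
finite at $\bar x$, so it attains a finite minimum on $B$.

\begin{claim}
\label{aim}
If $|x-\bar x|\le r$ and $z$ minimizes $E_k(x,\cdot)$ over $B$, then
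\[
\langle x-z,f(t,z)\rangle\le0\qquad\text{for a.a.\ }t\in[0,\tau].
\]
\end{claim}

\begin{proof}
Every boundary point $w$ of $B$ satisfies $|x-w|\ge2r$, and therefore
\[
E_k(x,w)\ge-M+4kr^2>kr^2\ge E_k(x,\bar x).
\]
Hence $z$ is an interior point of $B$. For $w\in B$, the inequality
$E_k(x,w)\ge E_k(x,z)$ can be written as
\[
\Psi(w)\ge\Psi(z)+\langle2k(x-z),w-z\rangle-k|w-z|^2 .
\]
Thus $2k(x-z)\in\partial_P\Psi(z)$, and \eqref{ham} gives
$\langle x-z,v\rangle\le0$ for all $v\in F(z)$. It remains to note that, for
a.a.\ $t\in[0,\tau]$, the vector $f(t,z)$ is a nonnegative combination of
elements of $F(z)$. Under $(U)$ this is immediate. Under $(U')$ we have
$f(t,z)=\sum_i\lambda_i\,p_ie_i$ with $\lambda_i\ge0$ and $p\in F(z)$, and
each $p_ie_i$ lies in $F(z)$ by weak zeroing.
\end{proof}

We now define $y_k:[0,\tau]\to\R^n$ and $z_k:[0,\tau]\to B$. Let
$t_j=j\tau/k^2$ for $0\le j\le k^2$, and set $y_k(0)=z_k(0)=\bar x$. Once
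$y_k(t_j)$ is known for some $j<k^2$, pick a minimizer $q_j$ of
$E_k(y_k(t_j),\cdot)$ over $B$ and set
\[
z_k(t)=q_j,\qquad y_k(t)=y_k(t_j)+\int_{t_j}^tf(s,q_j)\,ds
\qquad(t_j<t\le t_{j+1}).
\]
Then
\begin{equation}
\label{int}
y_k(t)=\bar x+\int_0^tf(s,z_k(s))\,ds\qquad(0\le t\le\tau).
\end{equation}
In particular, $y_k$ is $M$-Lipschitz and $|y_k(t)-\bar x|\le M\tau\le r$.

\begin{claim}
\label{energy}
For all $t\in[0,\tau]$,
\begin{equation}
\label{est}
\Psi(z_k(t))+k|y_k(t)-z_k(t)|^2\le\frac{r^2}{k}.
\end{equation}
\end{claim}

\begin{proof}
Let $t_j<t\le t_{j+1}$, and write $x=y_k(t_j)$ and
$u=\int_{t_j}^tf(s,q_j)\,ds$. Then $|u|\le M\tau/k^2\le r/k^2$, and
integrating the inequality of Claim \ref{aim} gives
$\langle x-q_j,u\rangle\le0$. Also $E_k(x,q_j)\le E_k(x,z_k(t_j))$ by the
choice of $q_j$. Consequently
\begin{align*}
E_k(y_k(t),z_k(t))
&=E_k(x,q_j)+2k\langle x-q_j,u\rangle+k|u|^2\\
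&\le E_k(y_k(t_j),z_k(t_j))+\frac{r^2}{k^3}.
\end{align*}
There are $k^2$ subintervals and $E_k(y_k(0),z_k(0))=\Psi(\bar x)\le0$, so
\eqref{est} follows.
\end{proof}

By the Arzel\`a--Ascoli theorem, a subsequence of $(y_k)$ converges
uniformly to some $y_*:[0,\tau]\to B$. Since $\Psi\ge-M$ on $B$,
\eqref{est} gives $|y_k-z_k|^2\le(M+r^2)/k$, so $z_k\to y_*$ uniformly
along the same subsequence. By \eqref{est} and lower semicontinuity,
\[
\Psi(y_*(t))\le\liminf_k\Psi(z_k(t))\le0\qquad(0\le t\le\tau).
\]
By $(C_2)$ we may pass to the limit in \eqref{int}, so $y_*$ solves
$\dot x=f(t,x)$, $x(0)=\bar x$ on $[0,\tau]$. If $\tau<T$, Carath\'eodory's
theorem on $[\tau,T]$ continues $y_*$ to a solution on $[0,T]$. The
uniqueness requirement (a) now gives $y=y_*$ on $[0,\tau]$. Hence $y$ stays
in $\cS$ on $[0,\tau]$, and Theorem \ref{main} is proved. \qed

\begin{remark}
Condition $(C_2)$ entered only in the last paragraph, where continuity of
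each $f(t,\cdot)$ would suffice. The limit in \eqref{int} then follows by
dominated convergence, and Carath\'eodory's theorem still applies.
\end{remark}

\begin{remark}
Weak zeroing was used only in the last sentence of the proof of Claim
\ref{aim}, but it cannot be deleted from $(U')$. In $\R^2$, take
$\Psi(x)=x_1+x_2-3|x_1-x_2|$, and let $F(x)$ be $\{(2,1)\}$, $\{(1,1)\}$,
or $\{(1,2)\}$ according as $x_1>x_2$, $x_1=x_2$, or $x_1<x_2$. Conditions
(a) and (b) hold with the choice of $f$ from Example \ref{ex}. Off the
diagonal, $\Psi$ is locally linear with gradient orthogonal to $F(x)$. On
the diagonal, $\Psi$ has a concave kink and $\partial_P\Psi(x)=\emptyset$.
Thus \eqref{ham} holds on $\R^2$, yet $\Psi(y(t))=2t$ along the trajectory
$y(t)=(t,t)$.
\end{remark}

\appendix
\section{Background Definitions and Classical Results}
\label{back}

Our terminology is that of \cite{CLSW98}. Let
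$\Psi:\R^n\to(-\infty,+\infty]$ be lower semicontinuous. If $\Psi(x)$ is
finite, then $\partial_P\Psi(x)$ consists of the vectors $\zeta$ for which
there is $\sigma>0$ such that
\[
\Psi(w)\ge\Psi(x)+\langle\zeta,w-x\rangle-\sigma|w-x|^2
\]
for all $w$ in a neighborhood of $x$. If $\Psi(x)=+\infty$, then
$\partial_P\Psi(x)=\emptyset$. For a closed set $S$ and $x\in S$, the cone
$N^P_S(x)$ consists of the vectors $\zeta$ for which there is $\sigma>0$
such that $\langle\zeta,w-x\rangle\le\sigma|w-x|^2$ for all $w\in S$ near
$x$.

The two theorems quoted in Section \ref{proofs} are the following. The
second is the local existence and continuation theory of
\cite[Chapter 2]{CL55}, with blow-up excluded by Gronwall's inequality.

\begin{theorem}[Arzel\`a--Ascoli]
A uniformly bounded sequence of maps $[0,\tau]\to\R^n$ with a common
Lipschitz constant has a uniformly convergent subsequence.
\end{theorem}

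\begin{theorem}[Carath\'eodory]
Let $f:[a,b]\times\R^n\to\R^n$ be measurable in $t$ and continuous in $x$,
with $|f(t,x)|\le c_1+c_2|x|$ for some constants $c_1,c_2$. Then for every
$\xi\in\R^n$ the problem $\dot x=f(t,x)$, $x(a)=\xi$ has a solution on
$[a,b]$.
\end{theorem}

\end{document}
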